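# Unknown Stabilized Weights in Time-Series Causal Inference: Exact Memory Thresholds for the Effect on the Treated

Claude

*Autonomous unpublished manuscript*

## Abstract

Mandal and Parkes model the potential outcomes of $N$ units over $T$ periods as a low-rank tensor indexed by the last $k$ treatments. They estimate the average treatment effect on the treated by weighted tensor completion, and allow $k$ to grow logarithmically with an unspecified constant. We find the best constant achievable by any estimator. It depends on whether one knows the numerator of the stabilized weights, which the treatment policy does not determine.

Suppose treatment probabilities lie in $[\delta,1-\delta]$. Let $\mathsf D$ and $\mathsf C$ be the relative entropy and cross-entropy between Bernoulli$(1-\delta)$ and Bernoulli$(\delta)$. With the weights given, the critical sample size is $NT=e^{k(\mathsf D+o(1))}$. With only the policy given, the exponent is $\max\{\mathsf D,\mathsf C/2\}$ for homogeneous effects. For tensors of any fixed rank, in narrow or wide panels, it is $\max\{\mathsf D,\log 2\}$. Both increases disappear if the covariates do not respond to treatment. Recovering the tensor requires exponent at least $\mathsf C$, which exceeds all three.

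## 1 Introduction

When treatments are assigned repeatedly, the effect of today's treatment may depend on earlier ones. Consider a delivery service that decides each week whether to send a customer a coupon. The decision uses recent activity, and that activity responds to earlier coupons. The service wants to know how much its coupons helped on the occasions when they were sent. How long a dependence on past coupons can its data accommodate?

Mandal and Parkes [1] propose a marginal structural model (MSM) for such problems. The mean outcomes form a low-rank $N\times T\times 2^k$ tensor, and the target is the *average treatment effect on the treated* (ATET). They assume a known policy and state consistency for $k=O(\log_{1/\delta}N)$ or $k=O(\log_{1/\delta}T)$.

Their estimators also use the marginal probability of each treatment history. It is the numerator of their stabilized weights and the square of their weight tensor. The delivery service knows the rule it used, but this marginal probability also depends on how customers react. We show that not knowing it can cost exponentially more data, whatever estimator is used.

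**Contributions:** Put

$$\mathsf D=(1-2\delta)\log\frac{1-\delta}{\delta},\qquad \mathsf C=(1-\delta)\log\frac1\delta+\delta\log\frac1{1-\delta}.$$

We determine the critical value of $\log(NT)/k$. Above it the ATET can be estimated consistently. Below it every estimator has worst-case error bounded away from zero.

| What is given | Homogeneous effects | Rank at most $r$ |
|---|---|---|
| Stabilized weights | $\mathsf D$ | $\mathsf D$ |
| Policy; covariates ignore treatment | $\mathsf D$ | $\mathsf D$ |
| Policy; covariates may respond | $\max\{\mathsf D,\mathsf C/2\}$ | $\max\{\mathsf D,\log2\}$ |

The last entry is for narrow or wide panels, the two shapes studied in [1]. The other entries hold for every shape.

The last row is the main result. As $\delta\to1/2$ we have $\mathsf D\to0$, yet the sample sizes in that row stay at about $2^{k/2}$ and $2^k$. Thus arbitrarily weak confounding has an exponential price, and rank-one heterogeneity squares it. We also show that recovering the tensor needs exponent at least $\mathsf C>\max\{\mathsf D,\log2\}$. Our optimal estimators therefore work in a range where the tensor cannot be completed.

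### 1.1 Related Work

Stabilized weights for MSMs are developed by Robins, Hernán and Brumback [2]. Neugebauer and van der Laan [3] explain that without a correct parametric model the numerator helps define the target. For the ordinary average effect, known propensities permit root-$n$ estimation with no other modelling [4]. We study a target whose averaging distribution is itself unknown and has exponentially large support.

Low-rank causal models include the matrix model of Athey et al. [5] and the sequential-treatment tensor model of Gao et al. [6]. Bordino, Berrett and Klopp [7] prove local minimax bounds for specified linear functionals of multilayer panels. Kramer, Kennedy and Opper [8] give minimax bounds for the vector of mean outcomes when there are many treatment levels. Our bound for tensor recovery is of the latter kind and serves as a benchmark.

Chatterjee and Diaconis [9] show that importance sampling needs a sample size exponential in a relative entropy. The first row of our table is an adaptation of their argument, and we use their truncation method throughout. Lower bounds for off-policy evaluation with long histories appear in [10, 11, 12]. In those works the target policy is supplied. We know of no earlier result giving the last row of the table.

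Several of our tools are borrowed. Estimation from pairs of observations is standard in distribution testing [13] and higher-order influence function theory [14]. The view of rank-one sign tensors as parity equations is central to [15]. Algorithm 1 uses the reduction from Blackwell approachability to regret minimization [16], as in online multicalibration [17]. Multiaccuracy has been applied to causal outcome regressions [18], whereas we apply it to the numerator of the weights.

## 2 Model

There are $N$ independent units. Each is followed for $k$ run-in periods $t\le0$, so that all histories are complete, and then for periods $1,\dots,T$. A *cell* is a pair $j=(i,t)$ with $t\ge1$. There are $n=NT$ cells.

In each period a covariate $L_{i,t}$ is drawn from an unknown kernel given the unit's past. The policy then draws $A_{i,t}\in\{0,1\}$ given the covariates and treatments so far. Finally, an outcome $Y_{i,t}$ is drawn from an unknown kernel given the covariates so far and the last $k$ treatments. The kernels and the policy may vary with $i$ and $t$. There is *no feedback* if each covariate kernel depends only on earlier covariates.

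Write $H_j=A_{i,t-k+1:t-1}\in\mathcal H:=\{0,1\}^{k-1}$ for the *history* of cell $j$. We call $(H_j,A_j)$ its *window*.

### 2.1 Outcome Model

As in [1], $\mathbf T^\star[j,(h,a)]$ is the mean of $Y_j$ when the window is set to $(h,a)$ by intervention. Rank means the CP rank of this $N\times T\times2^k$ tensor. The tensor is *homogeneous* if it does not depend on $j$, in which case its rank is at most one. The effect of the latest treatment is

$$\Delta_j(h)=\mathbf T^\star[j,(h,1)]-\mathbf T^\star[j,(h,0)].$$

The rank of $\Delta$ is at most that of $\mathbf T^\star$.

### 2.2 Sequentially Randomized Experiment

Consistency and sequential ignorability hold by construction. For positivity, fix $\delta\in(0,1/2)$ and require every treatment probability to lie in $[\delta,1-\delta]$. Our thresholds are continuous in $\delta$, so the open interval used in [1] gives the same answers.

A *$\delta$-source* is a law $Q$ on $\{0,1\}^k$ under which each bit, given the earlier bits, equals one with probability in $[\delta,1-\delta]$. We write $Q(h)=Q(h,0)+Q(h,1)$.

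### 2.3 Quantity to Estimate

The target is the one defined in [1]:

$$\mathrm{ATET}=\frac{\sum_jA_j\Delta_j(H_j)}{\sum_jA_j},$$

with $0/0=0$. We also use its unnormalized form $\Psi=n^{-1}\sum_jA_j\Delta_j(H_j)$.

### 2.4 Stabilized Weights

Let $P_j$ be the marginal law of the window. It is a $\delta$-source, because its conditional probabilities are averages of treatment probabilities. The weight tensor of [1] is $W[j,\cdot]=\sqrt{P_j}$.

Let $\pi_j$ be the random $\delta$-source obtained by running the policy through the window, with the covariates and the earlier treatments frozen at their observed values. Then $\pi_j(H_j,A_j)$ is the product of the $k$ realized propensities. The stabilized weight is $P_j(H_j,A_j)/\pi_j(H_j,A_j)$. The data and the policy determine $\pi_j$, but not $P_j$.

Set $\Gamma_j=(2A_j-1)Y_j/\pi_j(H_j,A_j)$. Dividing by the propensities cancels the policy's factors in the likelihood. Hence, for every $h$,

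$$\mathrm E\big[\Gamma_j\mathbf 1\{H_j=h\}\big]=\Delta_j(h),\qquad \mathrm E\left[\frac{\mathbf 1\{H_j=h\}}{\pi_j(H_j)}\right]=1. \tag{1}$$

## 3 Estimation

Call $X_j=(H_j,A_j,Y_j,\pi_j)$ the *record* of cell $j$, and put $g=\lceil\log^2n\rceil$. We assume the following throughout.

**A.1** *Bounded outcomes:* $|Y_j|\le1/2$.

**A.2** *Mixing:* The joint law of $X_{i,t}$ and $(X_{i,s})_{s\le t-g}$ is within total variation $n^{-2}$ of the product of its two marginals.

The main text of [1] bounds the coefficients of a decomposition with unit-norm factors. Read literally, this forces the ATET to zero. Its proofs use an entrywise bound, and we follow that normalization. A.2 replaces its decaying-covariance condition. It holds for large $n$ if the observed processes are absolutely regular at a uniform geometric rate and the policy looks back $O(k)$ periods. We do not use the theorems of [1].

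Fix $\delta$ and a rank bound $r\ge1$. We consider sequences with $k\to\infty$, $N\to\infty$, $T/g\to\infty$, and

$$\frac{\log n}{k}\to\alpha\in(0,\infty),\qquad \frac{\log\min\{N,T\}}{\log n}\to\beta\in[0,1/2].$$

Narrow and wide panels are those with $\beta=0$, such as $T=\lceil\log^3N\rceil$ or $N=\lceil\log T\rceil$.

An estimator receives all the data and the policy, and may be randomized. When *the weights are given*, it also receives every $P_j$. The ATET is *estimable* over a class of experiments if the minimax value of $\mathrm E|\widehat{\mathrm{ATET}}-\mathrm{ATET}|$ tends to zero. It is *inestimable* if this value has positive lower limit.

### 3.1 Limits of Consistency

**Theorem 1.** *The ATET is inestimable in each of the following cases.*

- *(a) $\alpha<\mathsf D$, even with a homogeneous tensor, no feedback, and the weights given.*
- *(b) $\alpha<\mathsf C/2$, with a homogeneous tensor and only the policy given.*
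- *(c) $\alpha<(\log2)/(1+\beta)$, with a tensor of rank one and only the policy given.*

Appendix A contains the proof. The hard experiments have at most 27 covariate values and a single policy that reads only the current covariate.

The idea for (b) is to attach a hidden sign to every history. In some stretches of time, the covariate reveals that sign and the policy responds to it slightly. In other stretches, the outcome reveals the treatment effect at the current history. The ATET is positive if signs and effects agree, and negative if they disagree. The data distinguish these cases only when one history occurs in stretches of both kinds.

For (c), each unit or time block receives a further unknown sign. One coincidence of histories is then uninformative, and the observer needs a cycle of coincidences.

The same experiments limit tensor recovery. Recall the norm $\|\mathbf T\|_W^2=\sum_{j,h,a}P_j(h,a)\mathbf T[j,(h,a)]^2$ from [1].

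**Theorem 2.** *If $\alpha<\mathsf C$, the minimax value of $n^{-1}\mathrm E\|\widehat{\mathbf T}-\mathbf T^\star\|_W^2$ has positive lower limit. This holds even with a homogeneous tensor, no feedback, and the weights given.*

This loss is at most the unweighted loss used in the consistency theorems of [1]. It is also bounded after clipping the estimate, so uniform convergence in probability fails too. In narrow panels, no guarantee for tensor recovery can therefore allow $k=c\log_{1/\delta}N$ with $c>\log(1/\delta)/\mathsf C$.

### 3.2 Attaining the Limits

**Theorem 3.** *The ATET is estimable in each of the following cases. In (b)–(e), only the policy is given.*

- *(a) $\alpha>\mathsf D$ and the weights are given, with no restriction on rank.*
- *(b) $\alpha>\max\{\mathsf D,\mathsf C/2\}$ and the tensor is homogeneous.*
- *(c) $\alpha>\max\{\mathsf D,\log2\}$ and the rank is at most $r$.*
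- *(d) $\alpha>\mathsf D$, the rank is at most $r$, and there is no feedback.*
- *(e) $\alpha\beta>\mathsf D$, $\alpha(1+\beta)>\mathsf C$, and the rank is at most $r$.*

Theorems 1 and 3 give the table in the introduction. The difference $\mathsf C-\mathsf D$ is the entropy of Bernoulli$(\delta)$, so it is positive. Also,

$$\mathsf C\ge\tfrac12\log\frac1{\delta(1-\delta)}>\log2. \tag{2}$$

So for every $\delta$ there is a range of $\alpha$ in which the policy suffices to estimate the ATET, although even the weights do not suffice to recover the tensor.

Part (e) shows that the dependence on shape in Theorem 1(c) is real. For each $\beta>0$, the upper and lower bounds both tend to $(\log2)/(1+\beta)$ as $\delta\to1/2$.

The proof is in Appendix B. Parts (b) and (e) use pairs of cells with equal histories. Parts (c) and (d) use Algorithm 1, run on subpanels of nearly independent cells. Each $P_j$ is sampled only once and cannot be learned. The algorithm instead chooses surrogates $Q_j$ that give nearly the same panel average against every bounded low-rank tensor. Each $Q_j$ is chosen before its cell is read. As a result, the cost of searching over tensors and the cost of large weights add rather than multiply.

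> **Algorithm 1: Weighting with forecast numerators**
>
> **Input:** records $X_1,\dots,X_\nu$ of a subpanel, and a level $\rho$. For a $\delta$-source $Q$, write $\bar Q(h)=Q(h,1)\mathbf 1\{Q(h)\le\rho\}$.
>
> For $j=1,\dots,\nu$:
> 1. Obtain $\phi_j\in[-r,r]^{\mathcal H}$ from the online learner of Lemma 4.
> 2. Choose a $\delta$-source $Q_j$ maximizing $\sum_hQ_j(h,1)\phi_j(h)$.
> 3. Read $X_j$. Set $s_j(h)=A_j\mathbf 1\{H_j=h\}$ for part (c), or $s_j=\bar\pi_j$ for part (d).
> 4. Give the learner the vector $x_j=s_j-\bar Q_j$.
>
> **Return** $\nu^{-1}\sum_jQ_j(H_j,1)\Gamma_j$.

## 4 Numerical Values

The table evaluates the critical values of $\log(NT)/k$ for narrow or wide panels with feedback. These are asymptotic constants, not simulation results.

| $\delta$ | Weights given | Policy, homogeneous | Policy, rank $r$ | Tensor recovery (lower bound) |
|---|---|---|---|---|
| 0.10 | 1.758 | 1.758 | 1.758 | 2.083 |
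| 0.20 | 0.832 | 0.832 | 0.832 | 1.332 |
| 0.30 | 0.339 | 0.475 | 0.693 | 0.950 |
| 0.40 | 0.081 | 0.377 | 0.693 | 0.754 |
| 0.45 | 0.020 | 0.354 | 0.693 | 0.708 |

The unknown numerator starts to matter at $\delta\approx0.223$ for low-rank tensors, and at $\delta\approx0.248$ for homogeneous ones. At $\delta=0.4$, knowing it multiplies the admissible memory of a low-rank model by about 8.5.

## 5 Conclusion and Future Work

We determined how long a memory the tensor MSM can support when the target is the ATET. Knowing the policy and knowing the stabilized weights lead to different answers, and feedback from treatments to covariates causes the difference.

Two questions remain. When $\beta>0$ and $\mathsf D<\log2$, our low-rank bounds with feedback do not meet. For a square panel with $\delta=0.4$, they place the critical value between 0.462 and 0.503. In addition, our low-rank estimators search over exponentially large nets, and we make no claim about polynomial-time estimation.

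## References

[1] D. Mandal and D. C. Parkes. Weighted tensor completion for time-series causal inference. arXiv:1902.04646.

[2] J. M. Robins, M. A. Hernán and B. Brumback. Marginal structural models and causal inference in epidemiology. *Epidemiology*, 2000.

[3] R. Neugebauer and M. van der Laan. Nonparametric causal effects based on marginal structural models. *J. Statist. Plann. Inference*, 2007.

[4] J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 1997.

[5] S. Athey, M. Bayati, N. Doudchenko, G. Imbens and K. Khosravi. Matrix completion methods for causal panel data models. *JASA*, 2021.

[6] C. Gao, H. Chen, A. R. Zhang and S. Yang. Causal inference on sequential treatments via tensor completion. Preprint, 2025.

[7] A. Bordino, T. B. Berrett and O. Klopp. Estimation of linear functionals in multilayer panels under staggered adoption. arXiv:2607.06330.

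[8] P. Kramer, E. H. Kennedy and I. M. Opper. Causal inference with high-dimensional treatments. arXiv:2602.21423.

[9] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

[10] Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. arXiv:2110.12343.

[11] P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.

[12] Y. Luo et al. Revealing after overwriting: an exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063.

[13] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White. Testing closeness of discrete distributions. *J. ACM*, 2013.

[14] J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

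[15] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

[16] J. Abernethy, P. Bartlett and E. Hazan. Blackwell approachability and no-regret learning are equivalent. *COLT*, 2011.

[17] V. Gupta, C. Jung, G. Noarov, M. Pai and A. Roth. Online multivalid learning: means, moments, and prediction intervals. *ITCS*, 2022.

[18] C. Kern, M. Kim and A. Zhou. Multi-CATE: multi-accurate conditional average treatment effect estimation robust to unknown covariate shifts. arXiv:2405.18206.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[20] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

## A Proofs of Theorems 1 and 2

### A.1 The Experiments

Divide time into blocks of $k$ periods, with the run-in as block 0. The last block may be incomplete. Give each block of each unit an independent uniform label in $\{+,-,0\}$.

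A block labelled $\sigma\in\{+,-\}$ followed by a block labelled $0$ forms an *episode of type $\sigma$*. The cells in its second block are *active of type $\sigma$*. Episodes are disjoint, and an active cell's window lies inside its episode. Every cell is active of a given type with probability $1/9$.

The public parameters are probabilities $q_+,q_-$, a bias $\gamma\ge0$, and a set $S\subseteq\mathcal H$. Put $q_0=1/2$. The hidden parameters are a sign $\xi$, signs $z_{(i,t)}=u_iv_t$, and a function $f:\mathcal H\to\{0,\pm1\}$ with support $S$.

- **Covariate.** It lists the current block's label, the previous block's label (0 during the run-in), and a number $R_j$. If $\gamma>0$ and $j$ is active of type $+$, then $R_j=z_jf(H_j)$. In all other periods this number is 0.
- **Policy.** Let $\sigma$ be the current label if it is nonzero, and the previous label otherwise. Treat with probability $q_\sigma+\gamma R_j$.
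- **Outcome.** At active cells of type $-$, set $Y_j=\frac12A_j\xi z_jf(H_j)$. Elsewhere set $Y_j=0$.

Interventions do not affect labels, so

$$\mathbf T^\star[(i,t),(h,a)]=\tfrac1{18}\,\xi\,u_iv_t\,f(h)\,a .$$

This tensor has rank one, and it is homogeneous when $z$ is constant. If $\gamma=0$, there is no feedback and $P_j$ does not depend on the hidden parameters.

Fix the hidden parameters. Given the labels, distinct episodes have independent treatments. A record in block $b$ depends only on the labels and treatment randomization in blocks $b-2,b-1,b$. Hence A.2 holds with exact independence once $g\ge3k$.

In the proof of Theorem 1, $\xi$ is uniform and independent of $(f,z)$. Let $\mathbb P_\pm$ be the law of the data given $\xi=\pm1$. Clip any estimator to $[-1,1]$ and put $\widehat\Psi=\widehat{\mathrm{ATET}}\cdot n^{-1}\sum_jA_j$. Its Bayes risk satisfies

$$\mathrm E|\widehat{\mathrm{ATET}}-\mathrm{ATET}|\ge\mathrm E[\xi(\Psi-\widehat\Psi)]\ge\frac1{18n}\sum_j\mathrm E[A_jz_jf(H_j)]-\mathrm{TV}(\mathbb P_+,\mathbb P_-). \tag{3}$$

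For $\theta\in(\delta,1-\delta)$, let $S_\theta$ be the set of histories with at least $\theta(k-1)$ ones. If $H$ has independent Bernoulli$(\delta)$ bits, then Chernoff's bound and direct calculation give

$$\Pr[H\in S_\theta]\le e^{-(k-1)\mathsf D_\theta},\qquad \max_{h\in S_\theta}\Pr[H=h]\le e^{-(k-1)\mathsf C_\theta}. \tag{4}$$

Here $\mathsf D_\theta=\mathrm{KL}(\theta\|\delta)$ and $\mathsf C_\theta=\theta\log\frac1\delta+(1-\theta)\log\frac1{1-\delta}$. They tend to $\mathsf D$ and $\mathsf C$ as $\theta\uparrow1-\delta$.

### A.2 Experiments without Feedback

Take $\gamma=0$, $q_+=1-\delta$, $q_-=\delta$, $z\equiv1$ and $S=S_\theta$. The law of large numbers for active cells of type $+$ gives, uniformly in $j$,

$$\sum_{h\in S}P_j(h,1)\ge(1-\delta)/9-o(1). \tag{5}$$

*Proof of Theorem 1(a).* Choose $\theta$ with $\mathsf D_\theta>\alpha$, and take $f=\mathbf 1_S$. The data do not depend on $\xi$ unless an active cell of type $-$ has its history in $S$. By (4), this has probability at most $ne^{-(k-1)\mathsf D_\theta}\to0$. By (3) and (5), the risk is at least $(1-\delta)/162-o(1)$. ∎

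*Proof of Theorem 2.* Choose $\theta$ with $\mathsf C_\theta>\alpha$. Set $\xi=1$, and let the values of $f$ on $S$ be independent uniform signs. The labels and treatments are independent of $f$.

Fix $h\in S$. By (4), with probability at least $1-ne^{-(k-1)\mathsf C_\theta}$, no active cell of type $-$ has history $h$. On that event, $f(h)$ is uniform given the data. Every estimate of $\mathbf T^\star[j,(h,1)]$ therefore has mean squared error at least $(1-o(1))/18^2$, uniformly in $j$ and $h$. Multiply by $P_j(h,1)$, sum, and use (5). ∎

### A.3 Experiments with Feedback

Now let $\gamma>0$, and let the values of $f$ on $S$ be independent uniform signs. Partition the cells into *groups* in one of three ways: a single group, one group per unit, or one group per time block. Let $z$ be an independent uniform sign on each group. In all three cases $z$ has the form $u_iv_t$, and the active cells of an episode lie in one group.

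**The size of the effect.** Let $q$ be the base probability $q_\sigma$ at cell $j=(i,t)$. Averaging over $A_j$ gives

$$\mathrm E[A_jz_jf(H_j)]=\mathrm E[q\,z_jf(H_j)]+\gamma\Pr[j\text{ is active of type }+,\ H_j\in S].$$

To bound the first term, condition on the labels and on $z$, which fixes $qz_j$. Generate $H_j$ from the randomization on which it depends, drawing each value of $f$ only when it is needed. Values are needed only at histories $H_{i,s}$ with $t-2k<s<t$. If $H_j$ is not among the queried histories, then $f(H_j)$ has conditional mean zero.

The event $H_{i,t}=H_{i,s}$ requires each of $k-1$ successive treatments to equal a specified earlier treatment. Its probability is at most $(1-\delta)^{k-1}$. Thus $|\mathrm E[q\,z_jf(H_j)]|\le2k(1-\delta)^{k-1}$.

In both applications below, an active cell of type $+$ has $H_j\in S$ with probability $1-o(1)$, uniformly in $j$. Then (3) gives

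$$\mathrm E|\widehat{\mathrm{ATET}}-\mathrm{ATET}|\ge\gamma/162-o(1)-\mathrm{TV}(\mathbb P_+,\mathbb P_-). \tag{6}$$

**A symmetry of the data.** Define the *answer* at an active cell to be $z_jf(H_j)$ for type $+$, and $\xi z_jf(H_j)$ for type $-$. A *transcript* $x$ lists all labels, treatments and answers. It determines the data.

Given $(\xi,f,z)$, the probability of $x$ is $\lambda(x)$ times the indicator that its answers are correct. Here $\lambda(x)$ is the product of the label and treatment probabilities, and it depends only on $x$.

Call $x$ *balanced* if one can assign signs $\varsigma(h)$ to histories and $\varsigma(G)$ to groups so that

$$\varsigma(H_j)\,\varsigma(\text{group of }j)=\text{type of }j\qquad\text{for every active }j\text{ with }H_j\in S.$$

For such an $x$, multiply $f$ and $z$ by these signs and replace $\xi$ by $-\xi$. This preserves every answer, and it preserves the prior on $(f,z)$. A balanced transcript therefore has the same probability under both values of $\xi$. Hence

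$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\Pr[\text{the transcript is not balanced}]. \tag{7}$$

It remains to show that this probability tends to zero. In both cases we bound it conditionally on the labels and hidden parameters.

*Proof of Theorem 1(b).* Use a single group, so the tensor is homogeneous. Take $q_+=1-\delta-\gamma$, $q_-=\delta$, and $S=S_\theta$ with $\theta=1-\delta-3\gamma$. Choose $\gamma>0$ small enough that $\theta>\delta$ and $\mathsf C_\theta>2\alpha$.

In an episode of type $+$, all treatment probabilities lie in $[\theta+\gamma,1-\delta]$. So positivity holds, and each active history of that type lies in $S$ with probability $1-o(1)$.

The transcript is balanced if no history in $S$ occurs at active cells of both types. Cells of opposite types lie in independent episodes. By (4), the probability of such a coincidence is at most $n^2e^{-(k-1)\mathsf C_\theta}\to0$. Apply (6) and (7). ∎

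*Proof of Theorem 1(c).* Use units as groups if $T\le N$, and time blocks otherwise. Each group then contains the active cells of at most $m=\min\{N,T\}$ episodes. Take $q_+=q_-=1/2$ and $S=\mathcal H$. Choose $0<\gamma\le1/2-\delta$ with

$$\alpha(1+\beta)<-\log(1/2+\gamma).$$

Put $p=k^2(1/2+\gamma)^{k-1}$. Then $nmp\to0$.

Two distinct episodes *collide* if they have active cells with the same history. Given all other episodes, an episode collides with a specified one with probability at most $p$. Call the components of the collision graph *clusters*. Each history that occurs at an active cell belongs to exactly one cluster.

Form a bipartite multigraph whose vertices are the clusters and the groups. Each episode is an edge joining its cluster to its group. If this multigraph is a forest, we can sign its vertices so that the product along each edge is the episode's type. Giving each history the sign of its cluster shows that the transcript is balanced.

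Otherwise there is a cycle through $s\ge1$ distinct clusters, where $s=1$ means two parallel edges. Within each cluster, join the cycle's two episodes by a simple path of collisions. This gives $s$ vertex-disjoint paths with $d\ge s$ collisions in total. The first episode of each path is in the same group as the last episode of the preceding path, cyclically.

Fix $d$. There are at most $2^d$ choices for $s$ and the path lengths. There are at most $n^d$ choices for the episodes that do not start a path. There are then at most $m^s\le m^d$ choices for those that do. Revealing the episodes in order along each path shows that all $d$ collisions occur with probability at most $p^d$. A cycle therefore exists with probability at most

$$\sum_{d\ge1}(2nmp)^d\to0 .$$

Apply (6) and (7). ∎

## B Proof of Theorem 3

### B.1 Reduction to Independent Cells

Split the periods into their $g$ residue classes. Each class gives an $N\times T'$ subpanel with $\nu=NT'$ cells. Uniformly over the classes,

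$$\frac{\log\nu}{k}\to\alpha,\qquad \min\{N,T'\}\to\infty,\qquad \frac{\log\min\{N,T'\}}{k}\to\alpha\beta .$$

By A.2 and induction, the records in a subpanel are within total variation $1/n$ of independent records with the same marginals. We clip all estimates to $[-1,1]$, so we may assume independence at a cost of $O(1/n)$ in risk.

Write $p_j=P_j(\cdot,1)\in\mathbb R^{\mathcal H}$. The subpanel average of $A_j\Delta_j(H_j)$ is then within $\nu^{-1/2}$ in $L^1$ of

$$\psi=\frac1\nu\sum_j\langle p_j,\Delta_j\rangle .$$

It suffices to estimate $\psi$ with uniformly vanishing $L^1$ error. Indeed, the size-weighted average of the subpanel estimates then estimates $\Psi$. We divide it by the treated fraction and clip. By positivity, that fraction is at least $\delta/2$ except with probability at most $e^{-n\delta^2/2}$.

From now on, including in Appendix C, we work in one subpanel with independent records. We fix $\eta>0$, small compared with the slack in the assumed inequalities. The sequence $\varepsilon_k\to0$ is the one in Lemma 1.

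### B.2 Weighting: Parts (a), (c) and (d)

For (a), apply Lemma 2 with $Q_j=P_j$.

For (c), run Algorithm 1 with $\rho=1$. For (d), run it with $\rho=e^{-k(\mathsf C-\mathsf D-\eta)}$. In both cases

$$2^k\rho/\nu\to0. \tag{8}$$

In (c) this follows from $\alpha>\log2$. In (d), inequality (2) gives $2^k\rho\le e^{k(\mathsf D+\eta)}$.

Let $q_j=Q_j(\cdot,1)$. We claim that

$$\|\mathrm Es_j-p_j\|_1\le\varepsilon_k,\qquad\|\bar Q_j-q_j\|_1\le\varepsilon_k. \tag{9}$$

In (c), both differences are zero. In (d) there is no feedback, so $\pi_j$ is the conditional law of the window given all covariates and the treatments before it. Hence $\mathrm E\pi_j=P_j$, and (9) follows from Lemma 1(ii).

The vectors $s_j$ and $\bar Q_j$ are nonnegative. Each has $\ell_1$ norm at most 1 and squared $\ell_2$ norm at most $\rho$. So $\|x_j\|_1\le2$ and $\|x_j\|_2^2\le2\rho$, as Lemma 4 requires.

Since $P_j$ is a $\delta$-source, the choice of $Q_j$ gives $\langle p_j-q_j,\phi_j\rangle\le0$. Both $\phi_j$ and $Q_j$ depend only on earlier records. By independence and (9),

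$$\mathrm E\langle x_j,\phi_j\rangle\le2r\varepsilon_k .$$

Apply Lemma 4 to both $\Delta$ and $-\Delta$, and take expectations. Using (8), we obtain

$$\mathrm E\Big|\frac1\nu\sum_j\langle s_j-\bar Q_j,\Delta_j\rangle\Big|\le2r\epsilon+o(1),$$

where $\epsilon$ is the accuracy parameter of that lemma.

The variables $\langle s_j,\Delta_j\rangle$ are independent and bounded by 1. By (9), their average is within $\nu^{-1/2}+\varepsilon_k$ of $\psi$ in $L^1$. Using (9) once more,

$$\mathrm E\Big|\frac1\nu\sum_j\langle q_j,\Delta_j\rangle-\psi\Big|\le2r\epsilon+o(1).$$

Since $\alpha>\mathsf D$, Lemma 2 shows that the algorithm's output is within $o(1)$ of $\nu^{-1}\sum_j\langle q_j,\Delta_j\rangle$ in $L^1$. As $\epsilon>0$ is arbitrary, the minimax risk tends to zero. ∎

### B.3 Matching Histories: Parts (b) and (e)

Define the $\nu\times\nu$ matrix $M_{jl}=\langle p_j,\Delta_l\rangle$. Its entries lie in $[-1,1]$, and $\psi=\operatorname{tr}M/\nu$. For any $\nu\times\nu$ matrix $F$, write $B_F(y,z)=\nu^{-2}y^\top Fz$.

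For (b), homogeneity gives $\psi=B_M(\mathbf 1,\mathbf 1)$. Apply Lemma 5 with $\mathcal G=\{\mathbf 1\}$. Its hypothesis holds because $\alpha>\mathsf D$ and $2\alpha>\mathsf C$.

For (e), identify $\mathbb R^\nu$ with the $N\times T'$ matrices. Let $\mathcal G$ be the $\epsilon$-net of $\mathcal Z_{2r}$ from Lemma 3. Then $\log(2|\mathcal G|)/\nu=O(1/\min\{N,T'\})$. Lemma 5 applies because $\alpha\beta>\max\{\mathsf D,\mathsf C-\alpha\}$. Let $\widehat B$ be the resulting estimate.

Consider the $\nu\times\nu$ matrices with entries in $[-1,1]$ whose rows all lie in the span of some $r$ rank-one $N\times T'$ matrices. The CP decomposition of $\Delta$ shows that $M$ is one of them. Choose $\widetilde M$ in this class minimizing $\max_{y,z\in\mathcal G}|B_{\widetilde M}(y,z)-\widehat B(y,z)|$, up to $1/\nu$. Output $\operatorname{tr}\widetilde M/\nu$.

Put $F=M-\widetilde M$. Its entries are bounded by 2 and its rank is at most $2r$. Every element of its row space has rank at most $2r$ as an $N\times T'$ matrix. Moreover,

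$$\zeta:=\sup_{y,z\in\mathcal Z_{2r}}|B_F(y,z)|\le2\max_{y,z\in\mathcal G}|\widehat B(y,z)-B_M(y,z)|+\frac1\nu+4\epsilon,$$

so $\mathrm E\zeta\le4\epsilon+o(1)$.

Let $\lambda\ne0$ be an eigenvalue of $F/\nu$. Take a complex left eigenvector $x$ with $\sum_j|x_j|^2=\nu$. The identity $x^\top=x^\top F/(\lambda\nu)$ shows that $\|x\|_\infty\le2/|\lambda|$. It also shows that the real and imaginary parts of $x$ lie in the row space of $F$. Both parts therefore belong to $(2/|\lambda|)\mathcal Z_{2r}$, and

$$|\lambda|=\nu^{-2}|x^\top F\bar x|\le4(2/|\lambda|)^2\zeta .$$

There are at most $2r$ nonzero eigenvalues, counted with multiplicity. Hence $|\operatorname{tr}F|/\nu\le2r(16\zeta)^{1/3}$. By Jensen's inequality, the risk is at most $8r\epsilon^{1/3}+o(1)$. As $\epsilon$ is arbitrary, this proves (e). ∎

## C Additional Lemmata

**Lemma 1.** *There is a sequence $\varepsilon_k\to0$, depending only on $\delta$ and $\eta$, with the following property. For every fixed $\delta$-source $Q$ and every cell $j$, the variable $\omega=Q(H_j)/\pi_j(H_j)$ has mean one, and*

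*(i)* $\mathrm E\big[\omega\,\mathbf 1\{\omega>e^{k(\mathsf D+\eta)}\text{ or }\pi_j(H_j)<e^{-k(\mathsf C+\eta)}\}\big]\le\varepsilon_k$;

*(ii)* $\sum_hQ(h)\,\mathbf 1\{Q(h)>e^{-k(\mathsf C-\mathsf D-\eta)}\}\le\varepsilon_k$.

*Proof.* The mean is one by (1). Reweighting by $\omega$ gives the law under which the treatments in $H_j$ follow the conditionals of $Q$, with all other kernels unchanged. The expectation in (i) is a probability under this law.

Both $\log\omega$ and $-\log\pi_j(H_j)$ are sums of $k-1$ terms bounded in absolute value by $\log(1/\delta)$. At a given step, let $q$ and $\pi$ be the treatment probabilities under $Q$ and under the policy. Under the reweighted law, the conditional means of the two terms are

$$\mathrm{KL}(q\|\pi)\qquad\text{and}\qquad-q\log\pi-(1-q)\log(1-\pi).$$

Each is convex in each argument, so it is maximized at a corner of $[\delta,1-\delta]^2$. The maxima are $\mathsf D$ and $\mathsf C$. Azuma's inequality gives (i).

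Under $Q$, the variable $-\log Q(h)$ is also a sum of $k-1$ bounded terms. Their conditional means are binary entropies, each at least $\mathsf C-\mathsf D$. Azuma's inequality gives (ii). ∎

**Lemma 2.** *Suppose each $Q_j$ is a $\delta$-source determined by $X_1,\dots,X_{j-1}$. Then*

$$\mathrm E\Big|\frac1\nu\sum_j\Big(Q_j(H_j,1)\Gamma_j-\langle Q_j(\cdot,1),\Delta_j\rangle\Big)\Big|\le\frac1\delta\Big(\sqrt{e^{k(\mathsf D+\eta)}/\nu}+2\varepsilon_k\Big).$$

*Proof.* Put $Z_j=Q_j(H_j,1)\Gamma_j$ and $\omega_j=Q_j(H_j)/\pi_j(H_j)$. Then $|Z_j|\le\omega_j/\delta$. By (1) and independence, the mean of $Z_j$ given earlier records is $\langle Q_j(\cdot,1),\Delta_j\rangle$.

Split $Z_j$ according to whether $\omega_j\le e^{k(\mathsf D+\eta)}$, and center both pieces conditionally. The pieces with small $\omega_j$ are martingale differences with variance at most $e^{k(\mathsf D+\eta)}/\delta^2$. The other pieces have $L^1$ norm at most $2\varepsilon_k/\delta$, by Lemma 1(i). ∎

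**Lemma 3.** *A matrix of rank at most $r$ has at most $r$ columns that express all its columns with coefficients in $[-1,1]$. Let $\mathcal Z_r$ be the set of $N\times T'$ matrices with rank at most $r$ and entries in $[-1,1]$. For $0<\epsilon\le1$, this set contains an entrywise $\epsilon$-net of log-cardinality at most $r(N+T')\log\lceil4r/\epsilon\rceil$.*

*Proof.* This is the classical maximum-volume argument. Among the columns, choose a basis of the column space with the largest volume. Cramer's rule bounds the coefficients by one.

So every member of $\mathcal Z_r$ is a product of an $N\times r$ matrix and an $r\times T'$ matrix, both with entries in $[-1,1]$. Partition $[-1,1]$ into $\lceil4r/\epsilon\rceil$ equal intervals. Two products whose corresponding factor entries lie in the same intervals differ entrywise by at most $\epsilon$. Keep one member of $\mathcal Z_r$ for each pattern of intervals that occurs. ∎

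**Lemma 4.** *Fix $0<\epsilon\le1$. There is a deterministic rule computing $\phi_j\in[-r,r]^{\mathcal H}$ from $x_1,\dots,x_{j-1}$ with the following guarantee. Suppose $\|x_j\|_1\le2$ and $\|x_j\|_2^2\le2\rho$ for all $j$. Then every $N\times T'\times2^{k-1}$ tensor $\Delta'$ with rank at most $r$ and entries in $[-1,1]$ satisfies*

$$\frac1\nu\sum_j\langle x_j,\Delta'_j-\phi_j\rangle\le2r\epsilon+r\sqrt{\frac{2^k\rho}{\nu}}+O_{r,\epsilon}\left(\sqrt{\frac{N+T'}{\nu}}\right).$$

*Proof.* We use two standard regret bounds, valid for every sequence of $\nu$ gains.

- Take a closed convex set that contains the origin and lies in the ball of radius $R$. For linear gains with gradient norm at most $G$, projected gradient ascent from the origin with step $R/(G\sqrt\nu)$ has regret at most $RG\sqrt\nu$ [19].
- For $K$ experts with gains in an interval of length $b$, exponential weighting has regret at most $b\sqrt{(\nu/2)\log K}$ [20, Theorem 2.2].

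Create one expert for each $r$-tuple $(z_1,\dots,z_r)$ from the net of Lemma 3. This expert predicts $\sum_\ell z_\ell(j)w_\ell$, and updates $(w_1,\dots,w_r)\in[-1,1]^{r\times\mathcal H}$ by projected gradient ascent. Its gain is the inner product of its prediction with $x_j$. Here $R^2=r2^{k-1}$ and $G^2=2r\rho$, so its regret is at most $r\sqrt{2^k\rho\nu}$.

Let $\phi_j$ be the exponentially weighted average of the experts' predictions. The gains lie in $[-2r,2r]$, and $\log K=O_{r,\epsilon}(N+T')$. This accounts for the last term.

Finally, apply Lemma 3 to the cells-by-histories unfolding of $\Delta'$. It gives $\Delta'_j(h)=\sum_\ell z_\ell(j)w_\ell(h)$ with $|w_\ell(h)|\le1$, where each $z_\ell$ is a slice of $\Delta'$. Every slice belongs to $\mathcal Z_r$. Replacing the slices by their nearest net points changes each gain by at most $2r\epsilon$. ∎

**Lemma 5.** *Let $\mathcal G\subset[-1,1]^\nu$ be finite and nonempty. Put $V=\log(2|\mathcal G|)$ and $\tau=e^{2k\eta}(e^{k\mathsf D}+e^{k\mathsf C}/\nu)$. If $\tau V/\nu\to0$, there is a randomized estimate $\widehat B$, computed from the records, such that*

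$$\mathrm E\max_{y,z\in\mathcal G}|\widehat B(y,z)-B_M(y,z)|\to0$$

*uniformly over experiments.*

*Proof.* Draw independent fair bits $\chi_j$. Define

$$\widehat p_y(h)=\frac1\nu\sum_j\chi_jy_jA_j\mathbf 1\{H_j=h\},\qquad \widehat B(y,z)=\frac4\nu\sum_l(1-\chi_l)\,z_l\,\widehat p_y(H_l)\,\Gamma_l .$$

Let $\mathcal A$ be the $\sigma$-field generated by the bits and the records with $\chi_j=1$. For all $y$ and $z$, the $l$-th summand is at most $\omega_l/\delta$ in absolute value, where

$$\omega_l=\frac{1-\chi_l}{\nu}\sum_j\frac{\chi_j\mathbf 1\{H_j=H_l\}}{\pi_l(H_l)} .$$

By (1), $\mathrm E[\omega_l\mid\mathcal A]\le1$.

*Large summands.* Fix $l$. For $j\ne l$ put $U_j=\mathbf 1\{H_j=H_l\}/\pi_l(H_l)$. Given $X_l$, these variables are independent with means $\mu_j=P_j(H_l)/\pi_l(H_l)$, and $\mathrm E\mu_j=1$.

Call $j$ *good* if $\mu_j\le e^{k(\mathsf D+\eta)}$ and $\pi_l(H_l)\ge e^{-k(\mathsf C+\eta)}$. This depends only on $X_l$. Let $\omega'$ and $\omega''$ be the sums of $U_j/\nu$ over the good and the remaining indices, so that $\omega_l\le\omega'+\omega''$. Lemma 1(i) gives $\mathrm E\omega''\le\varepsilon_k$. Also,

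$$\mathrm E(\omega')^2\le\mathrm E\Big[\Big(\frac1\nu\sum_{j\text{ good}}\mu_j\Big)^2+\frac1{\nu^2}\sum_{j\text{ good}}\frac{\mu_j}{\pi_l(H_l)}\Big]\le e^{k(\mathsf D+\eta)}+\frac{e^{k(\mathsf C+\eta)}}{\nu}=\tau e^{-k\eta}.$$

By considering which of $\omega'$ and $\omega''$ is larger, we get $\omega_l\mathbf 1\{\omega_l>\tau\}\le2\omega''+4(\omega')^2/\tau$. The right side has mean at most $2\varepsilon_k+4e^{-k\eta}$. So deleting the summands with $\omega_l>\tau$ changes both $\widehat B$ and $\mathrm E[\widehat B\mid\mathcal A]$ by $o(1)$ in expected maximum norm.

*Remaining summands.* Given $\mathcal A$, they are independent, bounded by $\tau/\delta$, and have second moments at most $\tau/\delta^2$. Bernstein's inequality and a union bound over $\mathcal G^2$ show that the expected maximum deviation from the conditional mean is

$$O\big(\sqrt{\tau V/\nu}+\tau V/\nu\big)=o(1).$$

*The conditional mean.* By (1),

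$$\mathrm E[\widehat B(y,z)\mid\mathcal A]=\frac4{\nu^2}\sum_{j,l}\chi_j(1-\chi_l)\,y_jz_l\,A_j\Delta_l(H_j).$$

Its expectation is $B_M(y,z)$ without the diagonal terms, which contribute at most $1/\nu$. Changing one of the independent pairs $(\chi_j,X_j)$ changes it by at most $16/\nu$. By McDiarmid's inequality and a union bound, its expected maximum deviation is $O(\sqrt{V/\nu})$. This tends to zero because $\tau\ge1$. ∎
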